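# A Short Proof of Near Delay Optimality for Batch Jobs on Parallel Servers with NBU Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs consisting of unit-size tasks arrive at a system of parallel servers. The task service times are New-Better-than-Used (NBU), independent across the servers, and i.i.d. on each server. Sun, Koksal, and Shroff showed that the Fewest Unassigned Tasks first (FUT) policy is near delay-optimal in this system. Precisely, a symmetric increasing function of the times at which FUT starts the last task of each job is stochastically no larger than the same function of the job completion times under any causal, non-preemptive policy. We give a short, self-contained proof for arbitrary arrival times and batch sizes. It consists of an explicit coupling and a count over one busy period. The same two steps give the corresponding theorems for the maximum lateness of Earliest Due Date first (EDD) and the maximum delay of First-Come, First-Served (FCFS).

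**Index Terms:** scheduling, parallel servers, NBU distributions, coupling, busy period, stochastic ordering.

## I. Introduction

A computing cluster shortens a large job by splitting it into tasks and running them on several servers. Its scheduler must then decide which job each free server should work on, without knowing how long the tasks will take.

With one server and preemption, simple priority rules are optimal. Serving the shortest remaining job minimizes the average delay [2], [3], and serving the earliest due date minimizes the maximum lateness [4]. With several servers, these guarantees are lost. In particular, the first rule can be far from optimal [5].

Sun, Koksal, and Shroff [1] found a form of optimality that survives when the service times are NBU. If FUT is credited with a job as soon as the last task of that job *starts*, then no causal, non-preemptive policy can beat it, in stochastic ordering, on any symmetric increasing metric. Their method also appears in a study of task replication [6], and their coupling lemma has been used for age-of-information problems [7]. We know of no other proof of their theorem.

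### A. Our Contributions

We reprove the main theorem of [1] under its original assumptions (Theorem 1 below). The proof has two short lemmas.

The first replaces the sample-path analysis of [1]. That analysis maintains one inequality per job between the sorted state vectors of two policies. It proceeds by induction over the arrivals, and at each arrival it modifies the competitor's sample path to account for tasks still in service [1, Propositions 2 and 5, Lemmas 4 and 5]. We instead fix a time $t$, follow a single integer in the FUT system, and look at the last period before $t$ in which that integer is positive. The only competing tasks that matter lie entirely inside this period, so the sorted state vectors, the induction, and the modification all disappear. The same lemma handles EDD and FCFS, for which [1] uses a separate sample-path ordering and a rearrangement argument.

The second lemma is the coupling. Its idea comes from [1, Lemma 2]: by the NBU property, a task already in service can be made to end no later than a task that the competitor starts on the same server. We realize this by one formula and check directly that both systems have the correct law.

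The remaining ingredients also have precedents. Our moving labels are a form of Schrage's interchange argument [2], and the integer we follow plays the role of Smith's partial sums [3]. Looking back to the start of a period with high-priority work is standard; see [5], [8] for multi-server examples. Our coupling formula is a multiplicative version of the hazard construction of Norros [9] and of Shaked and Shanthikumar [10].

### B. Organization of the Paper

Section II sets up the model, and Section III states the theorems. Section IV contains the proofs, except for an extension to Schur convex metrics, which is in the Appendix. Section V concludes.

## II. Model and Formulation

### A. Notations and Definitions

Vectors are compared componentwise, "increasing" is meant in the weak sense, and all functions and decision rules are measurable. For a finite or infinite vector $\mathbf x$, put

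$$x_{(r)}=\inf\{t:\text{at least } r \text{ components of } \mathbf x \text{ are at most } t\},\qquad \mathbf x_\uparrow=(x_{(1)},x_{(2)},\dots).$$

As in [1], a function $f$ is *symmetric* if $f(\mathbf x)=f(\mathbf x_\uparrow)$ for all $\mathbf x$.

We write $X\le_{\rm st}Y$ if $\Pr[X>x]\le\Pr[Y>x]$ for every $x$. This holds whenever $X$ and $Y$ have copies on one probability space with $X\le Y$ almost surely.

### B. Queueing System Model

There are $m$ servers and $n\le\infty$ jobs. Job $i$ has arrival time $a_i$, due time $d_i$, and $k_i\ge1$ tasks, where $0=a_1\le a_2\le\cdots$. Any server can process any task. The job parameters $\mathcal I=\{n,(a_i,k_i,d_i)_{i}\}$ are independent of the service times. We fix $\mathcal I$ throughout, so all distributions are conditional on it.

**Assumption 1.** The service times are independent across the servers and i.i.d. on each server. Their survival function $\bar F_l$ on server $l$ is NBU:

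$$\bar F_l(x+y)\le\bar F_l(x)\bar F_l(y),\qquad x,y\ge0. \tag{1}$$

By (1), $\bar F_l(0)$ is $0$ or $1$. If it is $0$ for some server, a policy that avoids idling starts every task on arrival, and the theorems below are trivial. We therefore take all service times to be positive. Almost surely, only finitely many tasks then start in any bounded time interval.

Simultaneous events are processed one at a time, with simultaneous arrivals in index order. The state *at time $t$* is the state after all events at $t$.

### C. Scheduling Policies

Let $\Pi$ be the set of causal, non-preemptive policies. Such a policy never interrupts a task, and all it learns about a task in service is that the task has not yet ended. It may idle, randomize, and know $\mathcal I$ in advance. We condition on the private randomness of the policies and treat them as deterministic. This loses nothing, since the inequalities defining $\le_{\rm st}$ can be averaged.

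A task is *unassigned* if its job has arrived and the task has not started. Let $\gamma_i$ be the current number of unassigned tasks of job $i$. A policy is *work-conserving* if all servers are busy whenever some task is unassigned.

### D. Delay Metrics

Let $C_i(\pi)$ be the completion time of job $i$ under policy $\pi$. A delay metric is an increasing function of $\mathbf C(\pi)=(C_i(\pi))_i$. For finite $n$, we consider policies that complete every job, so that the metric is defined. For $n=\infty$, times and metrics may take infinite values.

Let $\mathcal D_{\rm sym}$ be the class of symmetric increasing functions. For finite $n$, it contains the average delay $\frac1n\sum_i(C_i-a_i)$. The maximum lateness and the maximum delay are

$$L_{\max}(\mathbf C)=\sup_i\,(C_i-d_i),\qquad D_{\max}(\mathbf C)=\sup_i\,(C_i-a_i).$$

For finite $n$, let $\mathcal D_{\text{Sch-1}}$ be the class of $f$ for which $\mathbf x\mapsto f(\mathbf x+\mathbf d)$ is increasing and Schur convex [11]. Define $\mathcal D_{\text{Sch-2}}$ in the same way with $\mathbf a$ in place of $\mathbf d$.

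### E. Near Delay Optimality

Let $V_i(P)$ be the time at which policy $P$ starts the last task of job $i$. Following [1], we call $P$ *near delay-optimal* for a metric $f$ if

$$f(\mathbf V(P))\le_{\rm st}f(\mathbf C(\pi))\qquad\text{for all }\pi\in\Pi. \tag{2}$$

Thus $P$ can lose against the optimum only through the time between $V_i(P)$ and $C_i(P)$, during which all remaining tasks of job $i$ are in service.

## III. Main Results

The three policies below belong to $\Pi$ and are work-conserving. Each may choose among idle servers by any causal rule. Ties between jobs may also be broken by any causal rule, unless we specify one.

### A. The Metrics in $\mathcal D_{\rm sym}$

Whenever **FUT** starts a task, it takes it from a job with the smallest positive $\gamma_i$.

**Theorem 1** ([1, Theorem 1]). *Under Assumption 1, for every $\mathcal I$, every $\pi\in\Pi$, and every $f\in\mathcal D_{\rm sym}$,*

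$$f(\mathbf V({\rm FUT}))\le_{\rm st}f(\mathbf C(\pi)).$$

For $n=\infty$, the limsup of the running average delay is not symmetric in the sense of Section II-A, and (2) can fail for it. Take one server with unit service times, a three-task job at time $0$, and one-task jobs at times $\frac12,\frac32,\dots$. FUT never starts the last task of the first job, while serving in order of arrival keeps all delays bounded.

### B. Maximum Lateness and the Metrics in $\mathcal D_{\rm sym}\cup\mathcal D_{\text{Sch-1}}$

Whenever **EDD** starts a task, it takes it from a job with the smallest $d_i$ among those with $\gamma_i>0$.

**Theorem 2** ([1, Theorem 3]). *Under Assumption 1, for every $\mathcal I$ and every $\pi\in\Pi$,*

$$L_{\max}(\mathbf V({\rm EDD}))\le_{\rm st}L_{\max}(\mathbf C(\pi)).$$

**Theorem 3** ([1, Theorem 4]). *Let Assumption 1 hold, and suppose that either*

1. *every $k_i$ equals $1$, or*
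2. *$d_i$ and $k_i$ are both increasing in $i$, and EDD breaks ties in favor of the lowest index.*

*Then EDD satisfies (2) for every $f\in\mathcal D_{\rm sym}$ and, when $n$ is finite, for every $f\in\mathcal D_{\text{Sch-1}}$.*

The tie rule in case 2 is not stated in [1], but some such rule is needed. Take one server with unit service times and two jobs of sizes $1$ and $3$, with equal due times, arriving at time $0$. Serving the larger job first gives $V_{(1)}=2$, whereas $C_{(1)}=1$ is achievable.

### C. Maximum Delay and the Metrics in $\mathcal D_{\rm sym}\cup\mathcal D_{\text{Sch-2}}$

**FCFS** is EDD with $a_i$ in the role of $d_i$. Theorems 2 and 3 therefore give the following.

**Corollary 1** ([1, Corollaries 1 and 2]). *Under Assumption 1, FCFS satisfies (2) for $f=D_{\max}$. If also $k_i$ is increasing in $i$ and ties go to the lowest index, then FCFS satisfies (2) for every $f\in\mathcal D_{\rm sym}$ and, when $n$ is finite, for every $f\in\mathcal D_{\text{Sch-2}}$.*

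The additive and factor-two bounds of [1, Theorems 2, 5, and 6] are derived there from these results by separate estimates of $C_i-V_i$. We do not revisit those estimates.

## IV. Proofs of the Main Results

The two steps of the proof are linked by the following relation between sample paths.

**Definition 1.** Policy $P$ *keeps pace with* policy $\pi$ if the following holds for every task of $\pi$. If the task runs on server $l$ from time $\tau$ to time $\nu$, and server $l$ of $P$ is serving a task at time $\tau$, then that task of $P$ ends by time $\nu$.

Step 1 is deterministic and draws the consequences of this relation. Step 2 shows that it can always be arranged.

### A. Step 1: One Busy Period

Given a set $A$ of jobs, we place *labels* on the jobs in the system run by $P$, according to two rules.

- Each job of $A$ receives a new label when it arrives.
- Suppose $P$ is about to start a task of an unlabelled job $j$ while some labelled job has unassigned tasks. Then we first move the label from one such job $i$ to $j$.

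No job ever holds two labels, and the labels have no influence on $P$.

**Lemma 1.** *Suppose that $P$ is work-conserving and keeps pace with $\pi$. Let $A$ be a finite set of jobs that $\pi$ completes by time $t$. If $\gamma_j\le\gamma_i$ at every move of a label from $i$ to $j$, then each of the $|A|$ jobs labelled at time $t$ has $V_i(P)\le t$.*

*Proof.* Let $w$ be the total number of unassigned tasks of labelled jobs. Initially $w=0$. The arrival of a job $i\in A$ raises $w$ by $k_i$, and nothing else raises it. Every task that $P$ starts while $w>0$ belongs to a labelled job, possibly after a move, and so lowers $w$ by at least one.

Suppose that $w>0$ at time $t$. Consider the last arrival up to time $t$ that raised $w$ from zero, and let $s$ be its time. Let $K$ be the total number of tasks in the jobs of $A$ from this arrival onward, inclusive. Let $N$ be the number of tasks that $P$ starts in $(s,t]$. Since $w$ remains positive from this arrival through time $t$,

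$$0<w(t)\le K-N. \tag{3}$$

For the same reason, every server of $P$ is busy throughout $[s,t]$.

Policy $\pi$ runs each of these $K$ tasks within $[s,t]$. If it runs one on server $l$ from $\tau$ to $\nu$, then by Definition 1 server $l$ of $P$ ends a task in $(\tau,\nu]$. Being busy throughout $[s,t]$, it starts another at once. The intervals $(\tau,\nu]$ belonging to one server are disjoint, so these $K$ starts are distinct. Hence $N\ge K$, contradicting (3). ∎

### B. Step 2: An Explicit Coupling

For $0<u<1$, let $Q_l(u)=\min\{x\ge0:\bar F_l(x)\le u\}$. Then

$$Q_l(u)>x\iff u<\bar F_l(x), \tag{4}$$

so $Q_l$ maps a uniform variable to a service time of server $l$.

Number the tasks of a policy in the order in which they start. We say that the policy is *driven by* $(u_1,u_2,\dots)$ if its $q$-th task takes time $Q_l(u_q)$, where $l$ is the server of that task. A policy driven by i.i.d. uniform variables has the law prescribed by the model, because each task receives a fresh draw from its server's distribution. Causality gives two facts.

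- **(C1)** The existence, start time, and server of the $q$-th task are determined by $u_1,\dots,u_{q-1}$.
- **(C2)** If the $q$-th task is in service at time $\tau$, then changing $u_q$ to another value that leaves it in service at $\tau$ does not change the run through time $\tau$.

**Lemma 2.** *Under Assumption 1, any two policies $P,\pi\in\Pi$ can be run on one probability space, each with its correct law, so that $P$ keeps pace with $\pi$.*

*Proof.* Let $U_1,U_2,\dots,W_1,W_2,\dots$ be i.i.d. uniform on $(0,1)$, and drive $P$ by $(U_h)$. We define the sequence $(Z_q)$ that drives $\pi$ recursively.

By (C1), the values $Z_1,\dots,Z_{q-1}$ determine the start time $\tau$ and the server $l$ of the $q$-th task of $\pi$. Suppose that at time $\tau$, server $l$ of $P$ is serving the $h$-th task of $P$ and has spent time $\chi\ge0$ on it. Then we say that $q$ is *paired* with $h$, and we set

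$$Z_q=U_h/\bar F_l(\chi). \tag{5}$$

This lies in $(0,1)$ by (4). If that server of $P$ is idle, or if $\pi$ has no $q$-th task, we set $Z_q=W_q$.

*Policy $P$ keeps pace with $\pi$.* Let $q$ be paired with $h$, and let $x=Q_l(Z_q)$ be the service time of task $q$. By (1) and (5),

$$\bar F_l(\chi+x)\le\bar F_l(\chi)\bar F_l(x)\le\bar F_l(\chi)Z_q=U_h.$$

Hence $Q_l(U_h)\le\chi+x$, so task $h$ ends no later than task $q$. In particular, $h$ has ended by the time $\pi$ starts its next task on server $l$. Therefore no $h$ is paired twice.

*The $Z_q$ are i.i.d. uniform.* Write $Z_{<q}=(Z_1,\dots,Z_{q-1})$. Fix $q$ and $h$, and freeze all the $U$'s and $W$'s except $U_h$. Let $J$ be the set of values of $U_h$ for which $q$ is paired with $h$.

Take $u\in J$, with its associated $\tau$, $l$, and $\chi$, so that $u<\bar F_l(\chi)$. Replace $u$ by any other value in $(0,\bar F_l(\chi))$. By (4) and (C2), the run of $P$ through time $\tau$ is unchanged. No task of $\pi$ before the $q$-th was paired with $h$, so $Z_1,\dots,Z_{q-1}$ were computed in turn from that part of the run and from frozen variables. They too are unchanged. Thus $q$ is still paired with $h$, with the same $\tau$, $l$, and $\chi$.

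Any two intervals of the form $(0,b)$ with $b>0$ intersect, so all points of $J$ give the same $\chi$ and $Z_{<q}$. Consequently, $J$ is either empty or equal to $(0,\bar F_l(\chi))$. On this interval $Z_{<q}$ is constant, and (5) maps it linearly onto $(0,1)$. By Fubini's theorem, for every Borel set $B$ and every $z\in(0,1)$,

$$\Pr[Z_q\le z,\ Z_{<q}\in B,\ q\text{ is paired with }h]=z\Pr[Z_{<q}\in B,\ q\text{ is paired with }h].$$

The same identity holds for the event that $q$ is unpaired, since $W_q$ is independent of this event and $Z_{<q}$ jointly. Summing over all cases shows that $Z_q$ is uniform and independent of $Z_{<q}$. Hence $\pi$ has its correct law. ∎

We now combine the two steps. In each proof, we couple the policy in question with $\pi$ by Lemma 2 and establish the inequality almost surely. Each set $A$ below is finite, because $\pi$ completes only finitely many jobs by any given time.

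*Proof of Theorem 1.* For any $t$, take $A=\{i:C_i(\pi)\le t\}$. FUT serves a job with the smallest positive $\gamma_j$, so every move of a label satisfies $\gamma_j\le\gamma_i$. Lemma 1 gives

$$|\{i:V_i({\rm FUT})\le t\}|\ \ge\ |\{i:C_i(\pi)\le t\}|\qquad\text{for all }t.$$

Hence $\mathbf V_\uparrow({\rm FUT})\le\mathbf C_\uparrow(\pi)$, and $f(\mathbf V({\rm FUT}))\le f(\mathbf C(\pi))$ for every $f\in\mathcal D_{\rm sym}$. ∎

*Proof of Theorem 2.* Let $L=L_{\max}(\mathbf C(\pi))$, which we may assume to be finite. Fix a job $j$, and take $A=\{i:d_i\le d_j\}$ and $t=d_j+L$. Policy $\pi$ completes every job of $A$ by time $t$. EDD never serves a job outside $A$ while a job of $A$ has unassigned tasks, so no label ever moves. Lemma 1 gives $V_j({\rm EDD})\le d_j+L$. Since $j$ was arbitrary, $L_{\max}(\mathbf V({\rm EDD}))\le L$. ∎

*Proof of Theorem 3.* See the Appendix. ∎

## V. Conclusions

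Under Assumption 1, the near delay optimality of FUT rests on two facts. The NBU property lets a busy server end its current task no later than a competitor ends a new one. A work-conserving policy then starts, during any period with a backlog, at least as many tasks as the competitor can both start and finish in that period. The priority rule enters only in deciding where the labels go, which is why one argument covers FUT, EDD, and FCFS.

## Appendix: Proof of Theorem 3

We first check that EDD obeys the FUT rule. In case 1, every positive $\gamma_i$ equals $1$. In case 2, EDD serves the job $i$ of lowest index with $\gamma_i>0$. No job $j>i$ in the system has been served yet, because job $i$ has had unassigned tasks ever since $j$ arrived. Hence $\gamma_j=k_j\ge k_i\ge\gamma_i$. The claim for $\mathcal D_{\rm sym}$ now follows from Theorem 1.

Next let $n$ be finite, couple EDD with $\pi$ by Lemma 2, and write $V_i=V_i({\rm EDD})$ and $C_i=C_i(\pi)$. For real $d$ and $t$, apply Lemma 1 to $A=\{i:d_i\le d,\ C_i\le t\}$. A label can move only to a job whose due time is no later, so at least $|A|$ jobs satisfy $d_i\le d$ and $V_i\le t$. Taking complements within $\{i:d_i\le d\}$ gives

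$$|\{i:d_i\le d,\ V_i>t\}|\le|\{i:d_i\le d,\ C_i>t\}|.$$

Fix a real $c$, put $d=t-c$, and integrate over $t\in\mathbb R$. With $x_i=V_i-d_i$ and $y_i=C_i-d_i$, the result is

$$\sum_i(x_i-c)^+\le\sum_i(y_i-c)^+ .$$

Let $x_{[i]}$ and $y_{[i]}$ denote the $i$-th largest components. Choosing $c=y_{[r]}$ gives, for each $r\le n$,

$$\sum_{i\le r}x_{[i]}\le rc+\sum_i(x_i-c)^+\le rc+\sum_i(y_i-c)^+=\sum_{i\le r}y_{[i]}.$$

These $n$ inequalities say that $\mathbf x$ is weakly majorized by $\mathbf y$ from below. By [11, Theorem 3.A.8], they imply $g(\mathbf x)\le g(\mathbf y)$ for every increasing Schur convex $g:\mathbb R^n\to\mathbb R$. For $f\in\mathcal D_{\text{Sch-1}}$, taking $g=f(\cdot+\mathbf d)$ yields $f(\mathbf V)\le f(\mathbf C)$ almost surely. ∎
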